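# Geometrizing Rates of Convergence for Functionals of Finite Rank

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Donoho and Liu showed that the Hellinger modulus of continuity $b(\epsilon)$ gives the optimal rate for a linear functional over a convex class, and that it can fail completely for a quadratic one. We ask whether the failure comes from nonlinearity or from dimension.

Let $T=g(L_1,\dots,L_r)$, with the $L_i$ linear and $g$ *arbitrary*. If the modulus is Hölderian, the rate $b(n^{-1/2})$ is attainable over every convex class. With no condition on the modulus, the minimax risk is at most a constant times $(\sqrt r+\log^* n)\,b(n^{-1/2})$, where $\log^*$ is the iterated logarithm. This factor is sharp for $2\le r\le n$. The term $\log^* n$ disappears when $r=1$, and can be replaced by $\log^* d$ when $g$ is a polynomial of degree $d$.

More precisely, for every prescribed modulus and all $2\le r\le n$, we find the largest possible minimax risk to within absolute constants.

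*Key words and phrases:* Modulus of continuity, Hellinger distance, nonlinear functionals, two-point bounds, iterated logarithm.

## 1. Introduction

We observe $X_1,\dots,X_n$ i.i.d. $F$, where $F$ lies in a convex class $\mathbf F$ of distributions dominated by a $\sigma$-finite measure. Write $H^2(F_0,F_1)=\int(\sqrt{f_0}-\sqrt{f_1})^2$. For a real functional $T$, put

$$b(\epsilon)=\sup\{|T(F_1)-T(F_0)|:\ F_0,F_1\in\mathbf F,\ H(F_0,F_1)\le\epsilon\},$$

$$R_n=\inf_{T_n}\sup_{F\in\mathbf F}E_F|T_n-T(F)|.$$

Donoho and Liu (1991), hereafter [DL], proved that $R_n\asymp b(n^{-1/2})$ when $T$ is linear and bounded and $b$ is Hölderian. They also drew attention to the result of Ritov and Bickel (1990) on $T=\int f^2$ over bounded densities on $[0,1]$. There $b(\epsilon)=O(\epsilon)$, yet $R_n$ does not tend to zero.

This example departs from the linear case in two ways. It is nonlinear, and it depends on infinitely many linear features of $F$. Which of the two defeats the modulus?

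Say that $T$ has *rank at most $r$* if

$$T(F)=g(L(F)),\qquad L:\mathbf F\to\mathbb R^r\text{ affine}.$$

Nothing is assumed about $g$, not even measurability. Examples are the variance of a mixing distribution, the curvature of a density at a point, and the largest eigenvalue of its Hessian there. The class $\mathbf F$ may be infinite dimensional, and the coordinates of $L$ may be far harder to estimate than $T$.

As in [DL], a nonnegative loss $l$ is *well behaved* if it is an increasing function of $|t|$ and $l(3t/2)\le Kl(t)$ for some $K$. Theorem 2.2 has the following consequence.

**Corollary.** *Let $\mathbf F$ be convex and let $T$ have finite rank. If $b(\epsilon)\asymp\epsilon^q|\log\epsilon|^a$ as $\epsilon\to0$, for some $q\ge0$ and real $a$, then for every well-behaved loss*

$$\inf_{T_n}\sup_{F\in\mathbf F}E_F\,l(T_n-T(F))\asymp l(b(n^{-1/2})).$$

Thus, in the theorem of [DL], linearity can be replaced by finite rank.

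For linear functionals, Polyanskiy and Wu (2019) removed the condition on the modulus. For finite rank it cannot be removed. The correct quantity is a transform $b^*$ of the modulus, which samples $b$ along a tower of exponentials.

In section 2 we prove $R_n\le32\,b^*(\sqrt{r/n})$. In section 3 we treat polynomials and functionals of rank one, which need no condition on $b$. In section 4 we show that the bound of section 2 is the best possible for every modulus. In section 5 we exhibit a fixed function of a variance for which $R_n/b(n^{-1/2})$ is of order $\log^*n$ infinitely often. Routine proofs are collected in section 6.

The closest earlier work we know is that of Juditsky and Nemirovski (2018), which extends their results on linear functionals (2009) and those of Cai and Low (2004) on unions of convex classes. They treat functionals whose upper and lower level sets are unions of $N$ convex sets, at a cost logarithmic in $N$. A variance does not in general have this property for any $N$. The theory of smooth functionals (Ibragimov, Nemirovskii and Hasminskii, 1987; Nemirovski, 2000; Koltchinskii and Li, 2023) bounds the risk through the smoothness of the functional and the accuracy with which its argument can be estimated. We assume neither. Compton and Valiant (2025) study attainability of the modulus in nonconvex location problems. Those problems, like the mode and tail rate examples of [DL], are outside our scope.

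Our bound may also be compared with those of Le Cam (1973) and Birgé (1983), where $\sqrt{r/n}$ arises from the metric dimension of the whole model. Here only the functional is finite dimensional. Their argument does not transfer to the fibres $\{L=y\}$, because Hellinger distances between fibres need not satisfy the triangle inequality.

## 2. Attainability and Rank

### 2.1. The Modulus on a Convex Class

We use repeatedly that $H^2$ is jointly convex. In particular, the segment from $F_0$ to $F_1$ has Hellinger diameter $H(F_0,F_1)$. Its length is also of this order.

**Lemma 2.1.** *For $\sigma>0$, any $F_0,F_1\in\mathbf F$ are joined along their segment by at most $1+2H(F_0,F_1)/\sigma$ steps of Hellinger length at most $\sigma$. Hence, for every functional,*

$$b(\delta)\le(1+2\delta/\sigma)\,b(\sigma),\qquad\delta\ge0.\tag{2.1}$$

The proof is in section 6. By (2.1), either $b(\sigma)=\infty$ for all $\sigma>0$ or $T$ is bounded. We assume the latter from now on.

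### 2.2. The Main Result

Let $t_0=1$ and $t_{j+1}=2^{t_j}$, and let $\log^*x=\min\{j\ge0:t_j\ge x\}$. For a nondecreasing function $\omega$ define

$$\omega^*(\epsilon)=\min_{k\ge0}\Big\{\omega(t_k\epsilon)+\sum_{k<j\le J}\omega(\epsilon/t_j)\Big\},\qquad J=\log^*(\epsilon^{-2}).\tag{2.2}$$

The minimum is attained at some $k\le J$.

**Theorem 2.2.** *Let $\mathbf F$ be convex and let $T$ have rank at most $r$. Then for every $n$,*

$$\tfrac1{16}\,b(n^{-1/2})\le R_n\le32\,b^*(\sqrt{r/n}).\tag{2.3}$$

The left side is the usual two-point bound. If $H^2(F_0,F_1)\le1/n$, the product measures have Hellinger affinity at least $1/2$. Their testing affinity $\int\min(dF_0^n,dF_1^n)$ is then at least $1/8$, so the average of the two risks is at least $|T(F_1)-T(F_0)|/16$.

Taking $k=0$ in (2.2), and using (2.1) and $\sum_j1/t_j\le2$, we get

$$R_n\le160\,(\sqrt r+\log^*n)\,b(n^{-1/2}).\tag{2.4}$$

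If $b(\epsilon)\le A\epsilon^q$ with $q>0$, the same choice gives

$$R_n\le32A\,(r/n)^{q/2}\sum_{j\ge0}t_j^{-q}.$$

### 2.3. An Estimator Built by Repeated Rounding

The idea is to round $L(F)$ to a label of small entropy. Such a label cannot go on being informative about new observations for long. So there comes a time at which its possible values all have representatives in a small Hellinger ball. Rounding again inside that ball replaces the entropy per dimension by its logarithm. Each rounding costs one term of (2.2).

Two ingredients are borrowed. The use of the chain rule for mutual information is as in Yang and Barron (1999). Covering by random translates goes back to Rogers (1957); see Compton et al. (2026) for related coverings of convex sets in density estimation. Our argument is Bayesian, so it proves that an estimator exists without supplying an algorithm.

**Lemma 2.3.** *$R_n$ is the supremum of the Bayes risks of finitely supported priors. Given such a prior, let $\mathbf P$ be the convex hull of its support. For any $\sigma_0>0$ there is a finite partition of the sample space such that the Hellinger distance $h$ between grouped observations satisfies $H\le h+\sigma_0/2$ on $\mathbf P$.*

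Fix a finitely supported prior. Put $\epsilon=\sqrt{r/n}$, $J=\log^*(n/r)$ and $\sigma_0=\epsilon/t_J$, and group the observations accordingly. Now $F$ is random, $X^i=(X_1,\dots,X_i)$ takes finitely many values, and $\mathbb E$ denotes joint expectation. By (2.1), for random $G,G'\in\mathbf P$ and $\sigma\ge\sigma_0$,

$$\mathbb E\,b(H(G,G'))\le2\Big(1+\frac{\sqrt{\mathbb Eh^2(G,G')}}{\sigma}\Big)b(\sigma).\tag{2.5}$$

A *surrogate at time $i$* consists of a constant $\lambda\in[0,1]$ and two random elements $B,\bar B$ of $\mathbf P$. Here $B$ is a function of $(F,X^i)$, while $\bar B$ is a function of $X^i$ alone. Its *label* and *defect* are

$$Y=L(\lambda F+(1-\lambda)B),\qquad\gamma=(1-\lambda)\,\mathbb Eh^2(B,\bar B).$$

At any time $i'\ge i$ define

$$A=\mathbb E[\lambda F+(1-\lambda)B\mid Y,X^{i'}],\qquad\hat F=\lambda\,\mathbb E[F\mid X^{i'}]+(1-\lambda)\bar B.$$

Both lie in $\mathbf P$. We have $L(A)=Y$, and $\hat F$ is computable from the data. Call $\mathbb Eh^2(A,\hat F)$ the *spread at time $i'$*. We write $\mathrm{Ent}$ for Shannon entropy in nats.

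**Lemma 2.4.** *For each integer $N\ge1$ there is a nonrandom time $i'$, with $i\le i'<i+N$, at which the spread is at most $\gamma+\mathrm{Ent}(Y\mid X^i)/N$.*

**Proof.** By joint convexity, the spread is at most

$$\gamma+\mathbb Eh^2\big(\mathbb E[F\mid Y,X^{i'}],\ \mathbb E[F\mid X^{i'}]\big).$$

The two arguments give the conditional laws of $X_{i'+1}$ given $(Y,X^{i'})$ and given $X^{i'}$. Squared Hellinger distance is at most Kullback–Leibler divergence, so the last term is at most $I(Y;X_{i'+1}\mid X^{i'})$. These informations sum, over $i'\ge i$, to at most $\mathrm{Ent}(Y\mid X^i)$. $\square$

**Lemma 2.5 (Rounding).** *Suppose the spread at time $i'$ is at most $v>0$, and let $0<\eta<1$. There are a random $G\in\mathbf P$ with $\mathbb Eh^2(A,G)\le6v$, and a new surrogate at time $i'$, whose label and defect satisfy*

$$Y'=L((1-\eta)A+\eta G),\qquad\mathrm{Ent}(Y'\mid X^{i'})\le r\log(1/\eta)+3,\qquad\gamma'\le\gamma+2\eta v.$$

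**Proof.** A positive integer variable with mean $\mu$ has entropy at most $1+\log\mu$. Let $\kappa$ be the least positive integer with $h^2(A,\hat F)\le\kappa v$. Then $\mathbb E\kappa\le2$, so $\mathrm{Ent}(\kappa)\le2$.

Condition on $(X^{i'},\kappa)$. The set

$$\mathcal K=\{L(G):G\in\mathbf P,\ h^2(G,\hat F)\le\kappa v\}$$

is compact and convex, has dimension $r'\le r$, and contains $Y$. Let $U_1,U_2,\dots$ be uniform on $\mathcal K$, independent of each other and of $Y$. Let $\iota$ be the first index with

$$U_\iota\in(1-\eta)Y+\eta\mathcal K.$$

This subset of $\mathcal K$ has relative volume $\eta^{r'}$. Thus $\mathbb E\iota\le\eta^{-r}$, and

$$\mathrm{Ent}(\iota\mid U_1,U_2,\dots)\le1+r\log(1/\eta).$$

Fix a realization of the $U$'s for which this bound holds and for which $\iota$ is finite at each of the finitely many values of $Y$. Put $Y'=U_\iota$. Choose $G$ with $h^2(G,\hat F)\le\kappa v$ and $Y'=(1-\eta)Y+\eta L(G)$.

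Doing this for each value of $(X^{i'},\kappa)$ makes $G$ a function of $(F,X^{i'})$ and gives the entropy bound. Also $\mathbb Eh^2(G,\hat F)\le2v$, whence $\mathbb Eh^2(A,G)\le6v$. Finally set $\lambda'=(1-\eta)\lambda$ and

$$(1-\lambda')B'=(1-\eta)(1-\lambda)B+\eta G,\qquad(1-\lambda')\bar B'=(1-\eta)(1-\lambda)\bar B+\eta\hat F.$$

This surrogate has label $Y'$, and joint convexity bounds its defect. $\square$

**Proof of Theorem 2.2.** Put

$$v_j=36\,t_j^2\epsilon^2,\qquad\eta_j=t_j^{-4}.$$

For $j=J,J-1,\dots,0$ we construct a surrogate with label $Y_j$ whose spread at some time $i_j\le n$ is at most $v_j$. Write $A_j,\hat F_j$ for the corresponding elements.

Start with $\lambda=1$ and $i_J=0$. Then $Y_J=L(F)$, the defect is zero, and the spread is at most $2\le v_J$.

To pass from $j$ to $j-1$, apply Lemma 2.5 with $\eta_j$ and $v_j$, obtaining $G_j$ and $Y_{j-1}$. The accumulated defect is at most

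$$\sum_{p\ge1}2\eta_pv_p=72\epsilon^2\sum_{p\ge1}t_p^{-2}\le24\epsilon^2.$$

The new label has conditional entropy at most $4r\,t_{j-1}\log2+3\le6r\,t_{j-1}$. Apply Lemma 2.4 with $N=\lceil n2^{-j}\rceil$. Since $2^{j-1}\le t_{j-1}$, we find a time $i_{j-1}<i_j+n2^{-j}$ at which the spread is at most

$$6\cdot2^jt_{j-1}\epsilon^2+24\epsilon^2\le v_{j-1}.$$

This completes the construction, which uses fewer than $n$ observations.

Now $g(Y_j)=T(A_j)$ and $g(Y_{j-1})=T((1-\eta_j)A_j+\eta_jG_j)$. The mean squared $h$-distance between these two arguments is at most $6\eta_jv_j=216\,\epsilon^2/t_j^2$. By (2.5),

$$\mathbb E|g(Y_j)-g(Y_{j-1})|\le32\,b(\epsilon/t_j).\tag{2.6}$$

Likewise, for $0\le k\le J$,

$$\mathbb E|g(Y_k)-T(\hat F_k)|\le14\,b(t_k\epsilon).\tag{2.7}$$

Since $g(Y_J)=T(F)$, the best of the estimators $T(\hat F_k)$ has Bayes risk at most $32\,b^*(\epsilon)$. Lemma 2.3 finishes the proof. $\square$

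## 3. Attainability in Two Special Cases

### 3.1. Polynomials

A polynomial cannot vary much over a short part of a segment. This makes the fine roundings almost free.

**Theorem 3.1.** *If $g$ is a polynomial of degree at most $d$ in $r$ variables, then, with $C$ an absolute constant,*

$$R_n\le C\,(\sqrt r+\log^*d)\,b(n^{-1/2}).$$

**Proof.** In the preceding construction, $\phi(s)=T((1-s)A_j+sG_j)$ is a polynomial of degree at most $d$. Its oscillation on $[0,1]$ is at most $b(H(A_j,G_j))$. Markov's inequality for polynomials gives $|\phi'|\le d^2b(H(A_j,G_j))$ there. By (2.5) with $\sigma=\epsilon$,

$$\mathbb E|g(Y_j)-g(Y_{j-1})|=\mathbb E|\phi(\eta_j)-\phi(0)|\le32\,d^2t_j^{-3}\,b(\epsilon).$$

Use this bound when $t_j\ge d$, and (2.6) otherwise. With (2.7) at $k=0$,

$$R_n\le46\,b(\epsilon)+32\sum_{1\le j<\log^*d}b(\epsilon/t_j).$$

Now apply (2.1). $\square$

In particular, for the variance of a mixing distribution under any convex restriction, the modulus determines the minimax risk to within absolute constants at every sample size.

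### 3.2. Rank One

**Theorem 3.2.** *If $T$ has rank one, then $R_n\le C\,b(n^{-1/2})$ with $C$ an absolute constant.*

The proof, given in section 6, uses the ordering of the line. The next section shows that nothing can replace this ordering in the plane.

## 4. The Hardest Problem with a Given Modulus

### 4.1. The Converse

Call a positive function $\omega$ on $(0,\infty)$ a *gauge* if $\omega(\sigma)$ is nondecreasing and $\omega(\sigma)/\sigma$ is nonincreasing. Every nonzero modulus is equivalent to a gauge: by (2.1), $\omega(\sigma)=\sup_{s\ge1}b(s\sigma)/s$ satisfies $b\le\omega\le3b$.

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for every gauge $\omega$ and all $2\le r\le n$,*

$$c\,\omega^*(\sqrt{r/n})\le\sup R_n\le32\,\omega^*(\sqrt{r/n}).$$

*The supremum is over all convex classes and all functionals of rank at most $r$ whose modulus satisfies $b\le\omega$.*

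The upper bound is Theorem 2.2. We make no effort to obtain a reasonable value of $c$.

Take first $\omega(\sigma)=\sigma$. Then take $r=2$ and $\omega(\sigma)=\max(1,\sigma\sqrt n)$, for which $\omega^*(\sqrt{2/n})\ge\log^*n$. Together these show that (2.4) is sharp.

**Corollary.** *For $2\le r\le n$, the supremum of $R_n/b(n^{-1/2})$ over convex classes and nonconstant bounded functionals of rank at most $r$ is of exact order $\sqrt r+\log^*n$.*

### 4.2. A Parity Model

Put $m=r-1$. Consider infinite strings $x=(x_1,x_2,\dots)$ with digits $x_i\in\{0,1\}^m$. By a volume comparison, we can assign to the $2^m$ digits points $z(\cdot)$ of the unit ball of $\mathbb R^m$ at mutual distances at least $1/2$. Let

$$u(x)=4\sum_{i\ge1}9^{-i}z(x_i),\qquad\Phi=(u,|u|^2)\in\mathbb R^r.$$

Then $|u|\le1/2$ and $|\Phi|^2\le1/2$. If $x$ and $x'$ first differ in digit $i$, then

$$9^{-i}\le|u(x)-u(x')|\le9^{1-i}.\tag{4.1}$$

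For a probability $w$ on strings, put $L(w)=\int\Phi\,dw$. The variance

$$V(w)=\int|u|^2dw-\Big|\int u\,dw\Big|^2=\tfrac12\iint|u(x)-u(x')|^2\,dw(x)\,dw(x')$$

is a quadratic function of $L(w)$. Set

$$N_j=t_{3j}\quad(j\ge0),\qquad\rho_j=1/t_{3j+2}\quad(j\ge1).$$

Thus $N_0=1$, $N_1=16$, $\rho_j=2^{-2^{N_j}}$ and $N_{j+1}=2^{1/\rho_j}$.

Let $p_j\ge0$ with $\sum_{j\ge0}p_j\le1$. An observation from $F_w$ is generated as follows. Draw $x$ from $w$. Independently choose and record a *level*, equal to $j$ with probability $p_j$; with the remaining probability the observation is blank.

- At level $0$, observe $\Phi(x)$ plus a standard normal vector.
- At level $j\ge1$, observe a uniform vector $\xi\in\{0,1\}^{mN_j}$ and its inner product, modulo 2, with the first $N_j$ digits of $x$.

The class $\mathbf F=\{F_w\}$ is convex and dominated. The vector $L(w)$ is an affine functional of $F_w$ if $p_0>0$. By (i) below, the same is true if all $p_j$, $j\ge1$, are positive.

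**Lemma 4.2.** *Let $H(F_w,F_{w'})\le\sigma$ and $j\ge1$.*

*(i) Every prefix $v$ of $N_j$ digits has $|w(v)-w'(v)|\le2\sigma/\sqrt{p_j}$.*

*(ii) If $V(w)<\rho_j$, then one such prefix has $w(v)\ge0.99$, and $V(w')\le N_j^{-1/2}+2\sigma/\sqrt{p_j}$.*

*(iii) $|V(w)-V(w')|\le4\sigma/\sqrt{p_0}$.*

The next lemma is the familiar principle behind linear secret sharing. By the *design* we mean the levels and the vectors $\xi$ of the $n$ observations.

**Lemma 4.3.** *Let $i\ge1$, and suppose $np_j\le mN_j/4$ for all $j\ge i$. Fix the first $N_{i-1}$ digits of $x$, draw the others independently and uniformly, and take $n$ observations from $F_{\delta_x}$. Outside a set of designs of probability at most $0.01$, the vectors $\xi$ of levels $j\ge i$ are linearly independent on the unfixed digits. Given such a design, the parities of these levels are independent fair bits.*

Our functionals will be combinations of the ramps

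$$\psi_j(V)=(1-V/\rho_j)_+.$$

If $V'=V+\delta$ with $\delta\ge0$, then $|\psi_i(V)-\psi_i(V')|\le\min(1,\delta/\rho_i)$, and the difference vanishes when $V\ge\rho_i$. Moreover $\sum_{1\le i<j}1/\rho_i\le2\log_2N_j$, and $10\log_2N_j\le N_j^{1/4}$ for $j\ge2$. Hence

$$\sum_{1\le i\le j}\min(1,\delta/\rho_i)\le2\qquad\text{whenever }\delta\le5N_j^{-1/4}.\tag{4.2}$$

So a close pair will cross only a bounded number of ramps, while Lemma 4.3 allows a mixture to hide all of them.

### 4.3. Establishing the Lower Bound

Put $\epsilon^2=m/(16n)$, and let $D\ge1$ be the largest index with $N_D\epsilon^2\le1$. Take $p_j=N_j\epsilon^2/4$ for $0\le j\le D$, and $p_j=0$ afterwards. Define $S_0=0$ and, for $1\le j\le D$,

$$S_j=\min\{S_{j-1}+\omega(\epsilon\rho_j^2),\ \omega(\epsilon N_j^{1/4})\},\qquad a_j=S_j-S_{j-1}.$$

Then $0\le a_j\le\omega(\epsilon\rho_j^2)$.

Suppose $V(w)<\rho_1$. By Lemma 4.2(ii), one first digit $v_1(w)$ has mass at least $0.99$. The mean $\int u\,dw$ is then within $\sqrt{2\rho_1}$ of the cluster $\{u(x):x_1=v_1(w)\}$. Different clusters are at least $1/9$ apart, so $v_1(w)$ is a function of $L(w)$. For a sign function $s:\{0,1\}^m\to\{\pm1\}$, to be chosen, put

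$$T(F_w)=s(v_1(w))\sum_{j=1}^Da_j\psi_j(V(w)),$$

with $T=0$ when $V(w)\ge\rho_1$. This functional has rank at most $r$.

*The modulus is at most $8\omega$.* Let $\sigma=H(F_w,F_{w'})>0$ and $\delta=V(w')-V(w)\ge0$. Let $j\le D$ be the largest index with $V(w)<\rho_j$. If there is none, both values of $T$ vanish. Otherwise both are at most $S_j\le\omega(\epsilon N_j^{1/4})$ in absolute value. If $\sigma\ge\epsilon N_j^{1/4}/4$, their difference is therefore at most $8\omega(\sigma)$.

In the remaining case $2\sigma/\sqrt{p_j}<N_j^{-1/4}\le1/2$. By Lemma 4.2, $w'$ gives mass at least $0.49$ to the digit $v_1(w)$. Thus the two signs agree unless $V(w')\ge\rho_1$, and in either event

$$|T(F_w)-T(F_{w'})|\le\sum_{i\le j}a_i\min(1,\delta/\rho_i).$$

The same lemma gives $\delta\le2N_j^{-1/4}$ and $\delta\le8\sigma/\epsilon$. Terms with $\epsilon\rho_i^2\le\sigma$ have $a_i\le\omega(\sigma)$, and by (4.2) they total at most $2\omega(\sigma)$. Every other term is at most

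$$\omega(\sigma)\,\frac{\epsilon\rho_i^2}{\sigma}\cdot\frac{8\sigma}{\epsilon\rho_i}=8\rho_i\,\omega(\sigma),$$

and these total less than $\omega(\sigma)$.

*The risk is at least $S_D/8$ for some $s$.* We choose the signs at random, in the spirit of the bump constructions of Nemirovski (2000). Take $w=\delta_x$ with $x$ uniform, so that $T=s(x_1)S_D$.

By Lemma 4.3 with $i=1$, the design and the parities carry at most $0.01\,m\log2$ nats about $x_1$. Each normal observation adds at most $\sup|\Phi|^2/2\le1/4$, and their expected number is $m/64$. The total information is less than $m/8$.

Let $x'$ be an independent draw from the posterior, and let $q=P(x_1'=x_1)$. By data processing, the divergence of $\mathrm{Bernoulli}(q)$ from $\mathrm{Bernoulli}(2^{-m})$ is less than $m/8$. At $q=3/4$ this divergence exceeds $0.13$ if $m=1$, and exceeds $0.51m-0.57$ if $m\ge2$. Hence $q\le3/4$.

Averaging over all sign functions, we find one with $\mathbb E|s(x_1)-s(x_1')|\ge1/4$. By the triangle inequality, every estimator then has Bayes risk at least $S_D/8$.

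*$S_D$ is at least a constant times $\omega^*(\epsilon)$.* Unwinding the recursion gives, for some $0\le k\le D$,

$$S_D=e_k+\sum_{k<j\le D}\omega(\epsilon\rho_j^2),\qquad e_0=0,\quad e_k=\omega(\epsilon N_k^{1/4})\quad(k\ge1).$$

We have $N_k^{1/4}\ge t_{3k-2}$ for $k\ge1$, as well as $\rho_j^2\ge1/t_{3j+3}$ and $\log^*(\epsilon^{-2})\le3D+3$. Use the index $\max(3k-2,0)$ in (2.2). Bound the terms of the sum up to index $3k+5$ by $\omega(\epsilon)$, and group the others in triples $\{3j+3,3j+4,3j+5\}$. This gives

$$\omega^*(\epsilon)\le3S_D+7\omega(\epsilon).$$

Also $S_D\ge S_1\ge\rho_1^2\,\omega(\epsilon)$. Finally $\sqrt{r/n}\le6\epsilon$, so $\omega^*(\sqrt{r/n})\le6\,\omega^*(\epsilon)$. The functional $T/8$ proves Theorem 4.1. $\square$

## 5. A Function of the Variance

The problem constructed above depends on $n$. We now show that the modulus can also fail for a fixed problem, as in the setting of [DL]. The failure should be set against Theorem 3.1, by which the modulus of the variance itself is always attainable.

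**Theorem 5.1.** *There are a convex class and a bounded convex functional of rank at most two, a nonincreasing function of the variance of a mixing distribution, such that $b(\epsilon)\to0$ and*

$$\limsup_{n\to\infty}\frac{R_n}{b(n^{-1/2})\log^*n}\ge\frac1{50}.$$

**Proof.** Use the parity model with $m=1$ and $p_0=0$. Divide the levels into blocks $I_k=\{2^k,\dots,2^{k+1}-1\}$, $k\ge0$. Put

$$n_k=N_{2^{k+1}},\qquad\beta_k=2^{-k^2},\qquad p_j=N_j/(4n_k)\quad(j\in I_k).$$

Since $p_j\le N_j/(4N_{j+1})$, the $p_j$ sum to less than one. Let $a_j=\beta_k$ on $I_k$, except that $a_j=0$ at the last index of each block. Set $T=\sum_ja_j\psi_j(V)$. This is convex because $V$ is concave.

Fix $k\ge2$, and put $\ell=2^k-1$ and $\sigma=n_k^{-1/2}$. Suppose $H(F_w,F_{w'})\le\sigma$ and $\delta=V(w')-V(w)\ge0$. We split the change in $T$ into three parts.

*Later blocks* contribute at most $\sum_{k'>k}2^{k'}\beta_{k'}\le\beta_k$.

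*The block $I_k$* contributes nothing unless $V(w)<\rho_j$ for some $j\in I_k$. For the largest such $j$, Lemma 4.2(ii) gives $\delta\le5N_j^{-1/2}$. By (4.2) the contribution is at most $2\beta_k$.

*Earlier blocks* involve only indices below $\ell$. By (4.1), setting the digits after the first $N_\ell$ to zero changes a variance by at most $2\cdot9^{-N_\ell}$. The two truncated variances differ by at most the total variation distance between the prefix laws. Hence, by Lemma 4.2(i),

$$\delta\le4\cdot9^{-N_\ell}+2^{N_\ell}\sigma/\sqrt{p_\ell}\le5\cdot9^{-N_\ell}.$$

Here we used $p_\ell\ge1/N_{\ell+1}$, $n_k\ge N_{\ell+1}^3$ and $N_{\ell+1}\ge18^{N_\ell}$. The contribution is at most $2\delta\log_2N_\ell\le2^{-N_\ell}\le\beta_k$.

Altogether $b(n_k^{-1/2})\le4\beta_k$.

Now let $w_0$ have its first $N_\ell$ digits zero and the others independent and uniform. Then $V(w_0)\ge\frac14\,81^{-N_\ell-1}\ge\rho_{\ell+1}$. So for every $x$,

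$$T(F_{\delta_x})-T(F_{w_0})\ge(2^k-1)\beta_k.$$

Apply Lemma 4.3 with $n=n_k$ and $i=\ell+1$. Given a design outside the exceptional set, the data have the same law under $F_{w_0}^{\,n}$ as under $\int F_{\delta_x}^{\,n}\,dw_0(x)$: parities of levels up to $\ell$ vanish, and the rest are independent fair bits. The testing affinity is therefore at least $0.99$, and

$$R_{n_k}\ge0.49\,(2^k-1)\beta_k.$$

Since $\log^*n_k=6\cdot2^k$, the theorem follows. $\square$

This proof tests a lower level set of $T$ against an upper one. So the composite testing bound $\Delta_A$ of [DL] detects the factor $\log^*n$ that their two-point bound $\Delta_2$ misses.

The same device shows that the dependence on degree in Theorem 3.1 is correct.

**Theorem 5.2.** *Over convex classes and nonconstant bounded polynomials of degree at most $d$ in two linear functionals, the supremum of $R_n/b(n^{-1/2})$ is of exact order $1+\log^*\min(d,n)$.*

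**Proof.** The upper bound follows from (2.4) and Theorem 3.1. For the lower bound we may assume, by (2.3), that $\min(d,n)$ is large. Let $D$ be the largest index with $N_{D+1}\le\min(d,n)$. Take $m=1$, $p_0=0$, $p_j=N_j/(4n)$ for $1\le j\le D$, and $p_j=2^{-j}/(4n)$ for $j>D$.

Let $\Psi=\sum_{j\le D}\psi_j$. By Lemma 4.2(ii) and (4.2), the functional $\Psi(V)$ has $b(n^{-1/2})\le2$. Comparing point masses with the uniform $w$, as above, gives $R_n\ge0.49D$.

The function $\Psi$ has Lipschitz constant at most $2/\rho_D$. Its Bernstein polynomial of degree $\rho_D^{-2}$ is therefore within $1$ of it on $[0,1]$. Composing with $V$ gives a polynomial in $L$ of degree at most $2\rho_D^{-2}\le N_{D+1}\le d$. For this polynomial, $b(n^{-1/2})\le4$ and $R_n\ge0.49D-1$. Finally, $\log^*\min(d,n)\le3D+6$. $\square$

## 6. Proofs

### Proof of Lemma 2.1

For $0\le\theta\le\pi/2$ put $\varphi_\theta=(f_0\cos^2\theta+f_1\sin^2\theta)^{1/2}$. By the Cauchy–Schwarz inequality, $\sin\theta\cos\theta\,(\sqrt{f_0}+\sqrt{f_1})\le\varphi_\theta$. Therefore, wherever $\varphi_\theta>0$,

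$$|\partial_\theta\varphi_\theta|=\frac{\sin\theta\cos\theta\,|f_1-f_0|}{\varphi_\theta}\le|\sqrt{f_1}-\sqrt{f_0}|.$$

So $\|\varphi_\theta-\varphi_{\theta'}\|_2\le|\theta-\theta'|\,H(F_0,F_1)$. Divide $[0,\pi/2]$ into $\lceil\pi H(F_0,F_1)/(2\sigma)\rceil$ equal parts. $\square$

### Proof of Lemma 2.3

Let $\mu$ dominate $\mathbf F$. The estimators bounded by $\sup|T|$ form a convex, weak* compact subset of $L^\infty(\mu^n)$. On this set each risk

$$E_F|T_n-T(F)|=\sup_{|\phi|\le1}\int\phi\,(T_n-T(F))\,dF^n$$

is convex and lower semicontinuous. The average risk is affine in the prior. The minimax theorem of Fan (1953) gives the first assertion.

Let the prior have $M$ support points, and let $\nu$ be their sum. Their densities with respect to $\nu$ lie in $[0,1]$. Choose a finite partition on whose cells each density oscillates by at most $\tau$. Any density in $\mathbf P$ is then within $M\tau$ in $L^1(\nu)$ of its cellwise average, and so within $\sqrt{M\tau}$ in Hellinger distance. Thus $H\le h+2\sqrt{M\tau}$, and $\tau$ is arbitrary. $\square$

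### Proof of the Corollary in Section 1

If $q>0$, then $b(\epsilon/t)\le Ct^{-q/2}b(\epsilon)$ for small $\epsilon$ and all $t\ge1$, and we take $k=0$ in (2.2). If $q=0$, we take $k$ with $t_k\le\epsilon^{-1/2}<t_{k+1}$. For small $\epsilon$ we then have $J\le k+2$ and $b(t_k\epsilon)\le b(\sqrt\epsilon)\le Cb(\epsilon)$. In both cases $b^*(\epsilon)\le Cb(\epsilon)$, so $R_n\le Cb(n^{-1/2})$.

A well-behaved loss satisfies $l(s\beta)\le Ks^p\,l(\beta)$ for $s\ge1$, where $p=\log K/\log(3/2)$. Fix an integer $M>p$, and split the sample into $2M-1$ groups of nearly equal size. By (2.1), each group yields an estimator with mean absolute error at most $\beta=C'b(n^{-1/2})$. Their median errs by more than $s\beta$ with probability at most $4^Ms^{-M}$. Its expected loss is therefore $O(l(\beta))$, which is $O(l(b(n^{-1/2})))$.

The two-point argument following Theorem 2.2 gives the lower bound $l(b(n^{-1/2})/4)/16$, which is of the same order. $\square$

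### Proof of Theorem 3.2

We use Le Cam's lemma (Le Cam, 1986, Chapter 16; Lemma 3.4 in the technical report version of [DL]). It states that if two convex sets are at Hellinger distance at least $\delta$, then mixtures of $n$-fold products from the two sets have Hellinger affinity at most $(1-\delta^2/2)^n$.

Fix a finitely supported prior, with $\mathbf P$ as in Lemma 2.3, and put $\epsilon=n^{-1/2}$. Let $y_0=\min_{\mathbf P}L$ and

$$y_{i+1}=\max\{L(G):\ G,G'\in\mathbf P,\ L(G')\le y_i,\ H(G,G')\le\epsilon\}.$$

By Lemma 2.1 this sequence reaches $\max_{\mathbf P}L$. The segment joining a maximizing pair has diameter at most $\epsilon$, and its image covers $[y_i,y_{i+1}]$. So $g$ oscillates by at most $b(\epsilon)$ on that interval.

Let $S(G)=\min\{i\ge1:L(G)\le y_i\}$. The sets $\{S=i\}$ are convex, and

$$|T(G)-T(G')|\le(1+|S(G)-S(G')|)\,b(\epsilon).$$

By Lemma 2.1 again, $|S(G)-S(G')|\le1+2H(G,G')/\epsilon$.

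Let $\pi_i$ be the prior mass of $\{S=i\}$, and let $m_i$ be its contribution to the marginal density of the data. Let $F'$ be an independent draw from the posterior. For $k\ge1$, Le Cam's lemma gives

$$P\{S(F)=i,\ S(F')=i+k\}=\int\frac{m_im_{i+k}}{\sum_jm_j}\le\frac12\int\sqrt{m_im_{i+k}}\le\frac12\sqrt{\pi_i\pi_{i+k}}\;e^{-(k-1)^2/8}.$$

Summing over $i$, we get $P\{|S(F)-S(F')|=k\}\le e^{-(k-1)^2/8}$. The Bayes risk is therefore at most $\mathbb E|T(F)-T(F')|\le Cb(\epsilon)$. Apply Lemma 2.3. $\square$

### Proof of Lemma 4.2

Since the level is recorded, the conditional laws at level $j$ are within Hellinger distance $\sigma/\sqrt{p_j}$. They are therefore within the same distance in total variation.

(i) At level $j$, the observed parity equals $\langle\xi,v\rangle$ with probability $(1+w(v))/2$.

(ii) Write $N=N_j$, and let $v$ be a prefix of largest $w$-mass. Two independent draws from $w$ have different prefixes with probability at least $1-w(v)$. By (4.1), $1-w(v)\le2\cdot81^N\rho_j<0.01$. Again by (4.1), and then by (i),

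$$V(w')\le\tfrac12\,81^{-N}+1-w'(v)\le\tfrac12\,81^{-N}+2\cdot81^N2^{-2^N}+2\sigma/\sqrt{p_j}.$$

For $N\ge16$ the first two terms total less than $N^{-1/2}$.

(iii) For any function $f$ and laws $P,P'$,

$$|Pf-P'f|\le H(P,P')\,(2Pf^2+2P'f^2)^{1/2}.$$

Apply this to unit linear forms in the level $0$ observation, whose second moments are at most $3/2$. We get $|L(w)-L(w')|\le\sqrt6\,\sigma/\sqrt{p_0}$. Since $|u|\le1/2$, the variance is $\sqrt2$-Lipschitz in $L$. $\square$

### Proof of Lemma 4.3

Let $M_j$ be the number of observations of level $j$. Restrict their vectors $\xi$ to the digits $N_{j-1}+1,\dots,N_j$. Since $N_{j-1}\le N_j/16$, the probability that these restrictions are linearly dependent is at most

$$\mathbb E\,2^{M_j}\cdot2^{-m(N_j-N_{j-1})}\le\exp\big(mN_j/4-\tfrac{15}{16}\,mN_j\log2\big)\le e^{-N_j/3}.$$

These bounds sum to less than $0.01$.

Suppose no level $j\ge i$ has such a dependence. Then there is none across these levels either, as one sees by restricting a supposed dependence to the new digits of the highest level involved. Linearly independent forms in independent fair bits are themselves independent fair bits. $\square$
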